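# Multi-class Extreme Classification with a Reused Hash

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers with many classes are often trained by letting a locality-sensitive hash choose the competing class of each example. The accuracy of such a hash is proved for weights that do not depend on it, whereas the trained weights are built from its own answers. We show that this dependence can ruin training without any adversary. For multi-class Pegasos with SimpleLSH, we construct a four-class distribution, fixed before the hash is drawn, on which exact margins give an error close to zero and hashed margins give an error close to one. We then determine the hash length that prevents this. With regularization $\lambda$ and weight radius $M$, order $M/\lambda^2$ bits are necessary and sufficient in the worst case. At the usual radius this is $\lambda^{-5/2}$, while the standard guarantee suggests $\lambda^{-1}\log C$ for $C$ classes. A simple renewal schedule restores the shorter length.

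## 1 Introduction

In text categorization, recommendation and retrieval, a classifier may have to choose among hundreds of thousands of labels. The multi-class support vector machine [2] suits this setting, because a stochastic gradient step [3] involves only the true class and its strongest competitor. The expensive part is finding that competitor. The MEMOIR method of Belyy and Sholokhov [1] passes this search to an approximate index, in one version SimpleLSH [4]. Hash tables also serve to sample negative classes for neural networks [5].

The convergence analysis of [1] assumes that the margin is accurate with high probability at every step. SimpleLSH has this property for weights chosen in advance. But an incrementally updated index keeps its random hyperplanes, and the weights soon depend on them. Adaptive adversaries are known to defeat linear sketches [6, 7] and Hamming-space hashing [8]. General defenses pay a factor that grows with the dimension or with the number of queries [9, 10, 11]. Gradient descent is also known to overfit a reused sample [12]. These results leave open whether an ordinary learner, fed independent examples, can defeat its own hash. To our knowledge this question has not been studied.

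We answer it with three results.

1. We prove that a reused hash can drive the error close to one on an easy problem, even when the hash is far longer than its usual guarantee requires.
2. We prove a matching sufficient length, which does not depend on the dimension, the number of classes or the number of steps.
3. We give a renewal schedule that removes the effect, at the cost of $O(\log C)$ encodings per step on average.

Section 2 describes the setting, states the failure theorem and proves the two convergence theorems. Section 3 compares the resulting hash lengths. The Appendix proves the failure theorem.

## 2 Multi-class Margin Classification with Hashing

Let $\mathcal D$ be a distribution of pairs $(x,y)$, where $x\in\mathbb R^d$, $0<\|x\|\le1$, and $y$ is one of $C\ge2$ classes. It may be the uniform distribution on a training set. For a matrix $W$ with rows $w_c$, the margin, the risk and the objective are

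$$m_W(x,y)=\langle w_y,x\rangle-\max_{c\ne y}\langle w_c,x\rangle,\qquad R(W)=\mathbb P[m_W\le0],$$

$$L(W)=\frac\lambda2\|W\|_F^2+\mathbb E(1-m_W)_+\ \ge\ R(W).$$

Fix a radius $1\le M\le\lambda^{-1/2}$, and let $L^*$ be the minimum of $L$ over $\|W\|_F\le M$. The radius used in [1] is $\lambda^{-1/2}$. Throughout, $O$ and $\Omega$ hide absolute constants.

**Margin approximation.** SimpleLSH with $k$ bits draws a standard Gaussian matrix $G\in\mathbb R^{k\times(d+1)}$ and sets

$$\hat w=\big(w,\sqrt{M^2-\|w\|^2}\big),\qquad \hat x=(x/\|x\|,0).$$

The codes of $w$ and $x$ are $\operatorname{sign}(G\hat w)$ and $\operatorname{sign}(G\hat x)$. Let $D(w,x)$ be their Hamming distance, and put

$$\operatorname{err}(w,x)=\Big|\frac{D(w,x)}k-\frac1\pi\arccos\frac{\langle\hat w,\hat x\rangle}M\Big|.$$

Since the cosine is 1-Lipschitz,

$$\big|M\|x\|\cos(\pi D(w,x)/k)-\langle w,x\rangle\big|\le\pi M\operatorname{err}(w,x).\tag{1}$$

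The oracle returns the class $r\ne y$ with the smallest $D(w_r,x)$. Ties are broken by a fixed order of the classes, or by an order drawn independently at each step.

If $W$ and $x$ are independent of $G$, each distance is binomial. By Hoeffding's inequality and (1), the oracle then overestimates the margin by more than $\varepsilon$ with probability at most

$$\delta=2C\exp\big(-k\varepsilon^2/(2\pi^2M^2)\big).\tag{2}$$

In the terminology of [1], the margin is $(\varepsilon,\delta)$ inexact. This suggests that $O(M^2\log C)$ bits suffice for constant accuracy.

Algorithm 1 is the $\ell_2$ method of [1] with this oracle, using the batch size and step sizes of its convergence proof.

> **Algorithm 1: multi-class SVM with one hash**
>
> Draw $G$ and set $W_1=0$. For $t=1,\dots,T$:
>
> 1. Draw $(x_t,y_t)\sim\mathcal D$ and obtain $r_t$ from the oracle at $W_t$.
> 2. If $\langle w_{y_t}-w_{r_t},x_t\rangle<1$, let $U_t=(e_{y_t}-e_{r_t})x_t^\top$. Otherwise let $U_t=0$.
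> 3. Let $W_{t+1}$ be the projection of $(1-\frac1t)W_t+\frac1{\lambda t}U_t$ onto $\{\|W\|_F\le M\}$.
>
> Return $\bar W_T=\frac1T\sum_{t\le T}W_t$.

As in [1], prediction uses exact inner products. Our main result shows that (2) does not protect this algorithm.

**Theorem 1.** *For every $\alpha\in(0,1/2)$ there is a constant $K_\alpha$ with the following property. Suppose that*

$$K_\alpha\le M\le\lambda^{-1/2}\qquad\text{and}\qquad K_\alpha M^2\le k\le\frac{M}{K_\alpha\lambda^2}.$$

*Then there is a finitely supported distribution with four classes in dimension $k^2+3$, depending only on $\alpha,\lambda,M,k$, such that $L^*\le3\alpha$ and, with probability at least $1-\alpha$, Algorithm 1 satisfies*

$$R(\bar W_T)\ge1-\alpha\quad\text{for all sufficiently large }T.$$

**Idea of the proof.** We include a few background examples, each consisting of one rare feature. Their true scores are nearly zero, so the hash alone decides which class is pushed away from them. These pushes barely change the weights, but they are correlated with $G$. They pull the codes of two nearby classes together. The accumulation of noise selected by a sketch is familiar from adaptive attacks [6, 7]. Here the learning rule performs it unprompted.

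Two classes at constant distance differ in about $k/M$ bits. Each of these bits decides between them with probability about $\sqrt{M/k}$. This pull beats the regularization when $\sqrt{M/k}\gg\lambda$, which gives the threshold. A high-scoring class then nearly shares its code with a low-scoring one, and the oracle overlooks it. The complete proof is in the Appendix.

### 2.1 Convergence of Multi-class Support Vector Machines

Let $\varepsilon_t=\max_{c\ne y_t}\langle w_c-w_{r_t},x_t\rangle$ be the margin error at $W_t$. We use the following standard bound.

**Lemma 1.** *For any rule that selects $r_t\neq y_t$,*

$$\mathbb E L(\bar W_T)\le L^*+\frac{3(1+\log T)}{\lambda T}+\frac1T\sum_{t\le T}\mathbb E\varepsilon_t.$$

*Proof.* The algorithm is projected gradient descent on the $\lambda$-strongly convex functions

$$f_t(W)=\tfrac\lambda2\|W\|_F^2+(1-\langle w_{y_t}-w_{r_t},x_t\rangle)_+.$$

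Their subgradients have norm at most $1+\sqrt2$. For every such sequence, the regret is at most $(1+\sqrt2)^2(1+\log T)/(2\lambda)$ [3, Lemma 1]. The exact regularized loss on $(x_t,y_t)$ is at least $f_t$ everywhere, and at most $f_t+\varepsilon_t$ at $W_t$. Take expectations and apply Jensen's inequality. ∎

**One hash.** The range in Theorem 1 cannot be extended upward by more than a constant factor.

**Theorem 2.** *For every $d$, $C$, $\mathcal D$ and $T$, Algorithm 1 satisfies*

$$\mathbb E L(\bar W_T)\le L^*+\frac{3(1+\log T)}{\lambda T}+O\Big(\Big(\frac M{\lambda^2k}\Big)^{1/3}\Big).$$

The proof needs a uniform estimate for one fixed query. The exponent $1/3$ is known from hyperplane tessellations [13, 14]. We derive the form we need by the comparison technique of Zhou et al. [15], and claim no novelty for this tool.

**Lemma 2.** *Fix $x$ and a nonempty compact subset $\mathcal T$ of the ball of radius $M$. Let $\omega^2=M^{-2}\,\mathbb E\sup_{w\in\mathcal T}\langle h,\hat w\rangle^2$, where $h$ is standard Gaussian. Then*

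$$\mathbb E\sup_{w\in\mathcal T}\operatorname{err}(w,x)=O\big((\omega^2/k)^{1/3}\big).$$

*Proof.* Let $\Gamma$ be a standard Gaussian matrix, and let $g',h$ be independent standard Gaussian vectors. For compact domains and continuous $\psi$, Gordon's theorem [16, Theorem II.1(i)] states that

$$\mathbb P\big[\min_v\max_u\,u^\top\Gamma v+\psi(v,u)<s\big]\le2\,\mathbb P\big[\min_v\max_u\,\|v\|\langle g',u\rangle+\|u\|\langle h,v\rangle+\psi(v,u)\le s\big].$$

Let $\mathcal Z$ be a compact set of pairs $(v,z)$. Apply the theorem to the vectors $(v,\eta z)$, with $\|u\|=1$ and $\psi=-\langle u,z\rangle$. Letting $\eta\downarrow0$ and then $s\downarrow0$ gives

$$\mathbb P\big[\exists(v,z)\in\mathcal Z:\Gamma v=z\big]\le2\,\mathbb P\big[\exists(v,z)\in\mathcal Z:\big\|z-\|v\|g'\big\|\le|\langle h,v\rangle|\big].\tag{3}$$

By exhaustion, (3) also holds for closed $\mathcal Z$.

Write $\hat w/M=\rho_w\hat x+v_w$ with $v_w\perp\hat x$. Condition on $g=G\hat x$, and let $\Gamma$ be the restriction of $G$ to $\hat x^\perp$. Define $F(\rho,z)$ as the maximum of

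$$\big|k^{-1}\#\{j:b_j\ne\operatorname{sign}g_j\}-\pi^{-1}\arccos\rho\big|$$

over sign vectors $b$ with $b_j(\rho g_j+z_j)\ge0$ for all $j$. Then $\operatorname{err}(w,x)\le F(\rho_w,\Gamma v_w)$. Apply (3) to the closed sets $\{(v_w,z):w\in\mathcal T,\ F(\rho_w,z)\ge s\}$ and integrate over $s$. We obtain

$$\mathbb E\sup_w\operatorname{err}(w,x)\le2\,\mathbb E\sup\big\{F(\rho,z):|\rho|\le1,\ \|z-\sqrt{1-\rho^2}\,g'\|\le H\big\},$$

where $H=\sup_w|\langle h,v_w\rangle|$. Since $\omega\ge1$, we have $\mathbb EH^2\le2\omega^2+2\le4\omega^2$.

Let $\Delta$ be the largest difference between the empirical measure of the points $(g_j,g_j')$ and the Gaussian measure, over intersections of two half-planes. The Vapnik–Chervonenkis inequality gives $\mathbb E\Delta=O(k^{-1/2})$.

The numbers $\rho g_j+\sqrt{1-\rho^2}g_j'$ disagree in sign with $g_j$ on a fraction $\pi^{-1}\arccos\rho\pm2\Delta$ of the indices. For any $\beta>0$, at most a fraction $\beta+\Delta$ of these numbers lie in $[-\beta,\beta]$. A perturbation of norm $H$ can change at most $H^2/\beta^2$ of the other signs. Hence $F\le3\Delta+\beta+H^2/(\beta^2k)$. Choose $\beta=(\omega^2/k)^{1/3}$. ∎

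*Proof of Theorem 2.* Projection multiplies the weights by a number in $(0,1]$. So, whatever the oracle answers, every row of $W_{t+1}$ lies in

$$\mathcal T_t=\Big\{w=\frac1{\lambda t}\sum_{s\le t}a_sx_s:\ |a_s|\le1,\ \|w\|\le M\Big\}.$$

This set and $x_{t+1}$ are independent of $G$. Moreover, $\sup_{\mathcal T_t}|\langle h,w\rangle|\le\frac1{\lambda t}\sum_s|\langle h,x_s\rangle|$, which has second moment at most $\lambda^{-2}$. Including the last coordinate of $\hat w$ gives $\omega^2\le2(\lambda M)^{-2}+2\le4(\lambda M)^{-2}$. By (1) and Lemma 2,

$$\mathbb E\varepsilon_{t+1}=O\big(M(\lambda^2M^2k)^{-1/3}\big).$$

Since $\varepsilon_1=0$, Lemma 1 completes the proof. ∎

**Renewed hashes.** Drawing a new hash at every step would justify (2), but it would require encoding all $C$ classes each time. It suffices that each class be stored under a hash drawn after its last update. The logarithmic method of Bentley and Saxe [17] arranges this with few hashes.

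> **Algorithm 2: multi-class SVM with renewed hashes**
>
> Let $\ell_{\max}=\lceil\log_2C\rceil$ and encode all classes with one matrix. Run Algorithm 1 with two changes.
>
> 1. After step $t$, let $\ell\le\ell_{\max}$ be largest such that $2^\ell$ divides $t$. Draw a new matrix, said to have level $\ell$. If $\ell=\ell_{\max}$, re-encode all classes with it. Otherwise re-encode the classes $y_s,r_s$ for $t-2^\ell<s\le t$.
> 2. Choose $r_t\ne y_t$ to maximize $\phi_c\cos(\pi D_c/k)$. Here $D_c$ is the distance between the stored code of $c$ and the code of $x_t$ under the same matrix. The number $\phi_c\le1$ is the product of the shrinkage and projection factors applied since $c$ was encoded.

**Theorem 3.** *Algorithm 2 computes $O(\log C)$ codes per step on average and compares one pair of codes per class. For every $\mathcal D$ it satisfies*

$$\mathbb E L(\bar W_T)\le L^*+\frac{3(1+\log T)}{\lambda T}+O\Big(M\sqrt{\frac{\log C}k}\Big).$$

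*Proof.* A matrix of level $\ell$ drawn after step $s$ is out of use after step $s+2^\ell$. So at step $t$ the matrices in use belong to a deterministic list of at most $\ell_{\max}+1$ draws. A draw of level $\ell$ encodes at most $2^{\ell+1}$ classes and occurs at most once in $2^\ell$ steps. This gives the cost.

A matrix drawn after step $s<t$ is independent of $(W_{s+1},x_t)$. For each matrix on the list, consider the errors of all $C$ rows of the corresponding $W_{s+1}$, whether or not they are stored under it. Each error is sub-Gaussian with scale $O(k^{-1/2})$. Their expected maximum is therefore $O(\sqrt{\log C/k})$. The current weight of class $c$ is $\phi_c$ times its encoded weight, so (1) gives $\mathbb E\varepsilon_t=O(M\sqrt{\log C/k})$. Apply Lemma 1. ∎

## 3 Results

Call a length $k_0$ *sufficient* if $\limsup_T\mathbb EL(\bar W_T)\le L^*+1/2$ for every $k\ge k_0$ and every distribution. Theorem 1 with $\alpha=0.05$ gives an excess of at least $0.95^2-0.15>1/2$. Together with Theorem 2, it shows that the least sufficient length is $\Theta(M/\lambda^2)$ for every $M$ above an absolute constant.

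| Setting | Bits per class | At $M=\lambda^{-1/2}$ |
|---|---|---|
| Weights independent of the hash, by (2) | $O(M^2\log C)$ | $O(\lambda^{-1}\log C)$ |
| One hash, VC bound over all weights | $O(M^2d)$ | $O(d/\lambda)$ |
| One hash, worst case over dimensions (Theorems 1, 2) | $\Theta(M/\lambda^2)$ | $\Theta(\lambda^{-5/2})$ |
| Renewed hashes (Theorem 3) | $O(M^2\log C)$ | $O(\lambda^{-1}\log C)$ |

*Table 1: Hash length for constant accuracy.*

The gap is widest when $M$ and $C$ are constants. Renewed hashes then need a constant number of bits, while one hash needs order $\lambda^{-2}$.

The failure is caused by reuse. Enlarge $K_\alpha$ if necessary, and take the distribution and the length $k$ of Theorem 1. By Lemma 1 and Theorem 3, both the exact oracle and Algorithm 2 have limiting expected risk at most $4\alpha$.

## 4 Conclusion

A multi-class support vector machine can learn to hide a class from the hash that selects its negatives. We found the length at which this becomes impossible, up to a constant factor, and showed that a logarithmic amount of renewal avoids it.

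The lower bound is a worst-case statement with large constants, and we do not bound the time at which the failure begins. It therefore makes no claim about the experiments of [1]. It concerns Hamming ranking with batch size one. We leave open the corresponding thresholds for hash tables with exact re-ranking and for graph indexes, as well as the optimality of the exponent $1/3$ in Theorem 2.

## References

1. A. Belyy, A. Sholokhov. MEMOIR: Multi-class extreme classification with inexact margin. arXiv:1811.09863, 2018.
2. K. Crammer, Y. Singer. On the algorithmic implementation of multiclass kernel-based vector machines. *JMLR*, 2001.
3. S. Shalev-Shwartz, Y. Singer, N. Srebro, A. Cotter. Pegasos: Primal estimated sub-gradient solver for SVM. *Mathematical Programming*, 2011.
4. B. Neyshabur, N. Srebro. On symmetric and asymmetric LSHs for inner product search. *ICML*, 2015.
5. S. Daghaghi et al. A tale of two efficient and informative negative sampling distributions. arXiv:2012.15843.
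6. M. Hardt, D. Woodruff. How robust are linear sketches to adaptive inputs? *STOC*, 2013.
7. E. Cohen, U. Stemmer. No escape from the quadratic barrier: Adaptive attacks on linear $\ell_2$ sketches. arXiv:2610.25008.
8. M. Kapralov, M. Makarov, C. Sohler. On the adversarial robustness of locality-sensitive hashing in Hamming space. arXiv:2402.09707.
9. Y. Cherapanamjeri, J. Nelson. On adaptive distance estimation. arXiv:2010.11252.
10. A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias, U. Stemmer. Adversarially robust streaming algorithms via differential privacy. *NeurIPS*, 2020.
11. A. Andoni, T. Haris, E. Kelman, K. Onak. Efficient algorithms for adversarially robust approximate nearest neighbor search. arXiv:2601.00272.
12. I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). *COLT*, 2021.
13. S. Dirksen, S. Mendelson, A. Stollenwerk. Sharp estimates on random hyperplane tessellations. arXiv:2201.05204.
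14. S. Dirksen, N. Strachan. A resolution of the Gaussian hyperplane tessellation conjecture on the sphere. arXiv:2508.05194.
15. L. Zhou, F. Koehler, P. Sur, D. Sutherland, N. Srebro. A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models. arXiv:2210.12082.
16. C. Thrampoulidis, S. Oymak, B. Hassibi. The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837.
17. J. Bentley, J. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1980.
18. D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.

## Appendix: Proof of Theorem 1

Put $\theta=10^{-4}$ and $N=k/M$. We choose $K$ large in terms of $\alpha$, then $\Lambda$ large in terms of $K$, and finally $K_\alpha$ large in terms of $\Lambda$. Limits are taken as $t\to\infty$ and hold almost surely. We usually omit the time index.

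### A.1 The distribution

The classes are $Y,Z,A,B$, and we call $A$ and $B$ the *twins*. The input space is $\mathbb R^3\oplus\mathbb R^{k^2}$. There are three kinds of examples.

**Anchors.** These lie in the first two coordinates. For each column $i$ below, the example $(z_i/(400\Lambda),y_i)$ has probability $400\lambda\Lambda^2m_i$. The total probability is $5600\lambda\Lambda^2\le\alpha/4$, since $\lambda\le K_\alpha^{-2}$.

| $z_i$ | $(1,-3)$ | $(-1,-3)$ | $(1,1)$ | $(1,1)$ | $(-1,1)$ | $(-1,1)$ |
|---|---|---|---|---|---|---|
| label $y_i$ | $Y$ | $Z$ | $A$ | $B$ | $A$ | $B$ |
| weight $m_i$ | 5 | 5 | 1 | 1 | 1 | 1 |
| intended competitor $r_i^\circ$ | $Z$ | $Y$ | $Y$ | $Y$ | $Z$ | $Z$ |

The matrix $u^\circ=\sum_im_i(e_{y_i}-e_{r_i^\circ})z_i^\top$ has rows

$$u_Y^\circ=(8,-2),\qquad u_Z^\circ=(-8,-2),\qquad u_A^\circ=u_B^\circ=(0,2).$$

Direct computation gives

$$\langle u^\circ_{r_i^\circ}-u_c^\circ,z_i\rangle\ge4\ge\|z_i\|\qquad\text{for }c\notin\{y_i,r_i^\circ\}.\tag{4}$$

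**Background.** With probability $K\lambda\sqrt N\le K/\sqrt{K_\alpha}\le\alpha/4$, the input is a uniformly random basis vector of $\mathbb R^{k^2}$ and the label is $Z$.

**Target.** Let $x^*\in\mathbb R^3$ be a unit vector whose first two coordinates are $(3/4,-3)/\Lambda$. The example $(x^*,Y)$ has probability $1-\alpha$. The example $(x^*,A)$ has the remaining probability $p_A\ge\alpha/2$. The numbers $\sigma_c=\Lambda\langle u_c^\circ,x^*\rangle$ are

$$\sigma_Y=12,\qquad\sigma_Z=0,\qquad\sigma_A=\sigma_B=-6.$$

The matrix with $w_Y=x^*$ and all other rows zero has hinge loss $0$ on $(x^*,Y)$, and at most $2$ elsewhere. Hence $L^*\le\lambda/2+2\alpha\le3\alpha$.

### A.2 Properties of the hash

Let $g_j\in\mathbb R^4$ collect the entries of row $j$ of $G$ on $\mathbb R^3$ and on the added last coordinate. Let $G'$ be the remaining $k\times k^2$ block. Define

$$a^\circ=\big(\Lambda u_A^\circ,\,0,\,\sqrt{M^2-4\Lambda^2}\big)\in\mathbb R^4,$$

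$$q_j^*=\operatorname{sign}\langle g_j,x^*\rangle,\qquad\zeta_j=|\langle g_j,x^*\rangle|,\qquad\xi_j=q_j^*\langle g_j,a^\circ\rangle.$$

Each of the following events has probability at least $1-\alpha/4$.

**(H1)** Every intersection of two affine half-spaces of $\mathbb R^4$, open or closed, contains its expected number of points $g_j$ up to $\theta N$. Indeed, by the Vapnik–Chervonenkis inequality the largest deviation has mean $O(\sqrt k)=O(N/\sqrt{K_\alpha})$.

**(H2)** $\|G'\|_{\mathrm{op}}\le2k$. This is the standard norm bound for Gaussian matrices.

**(H3)** Given codes for $Y,A,B$ and a tie-breaking order, let $r(\gamma)$ be the class nearest to $\operatorname{sign}\gamma$. Put $F_{c,j}=\mathbb E[\gamma_j\mathbf 1\{r(\gamma)=c\}]$ for a standard Gaussian $\gamma\in\mathbb R^k$. For all codes, orders, $c$ and $j$, the same average over the columns $\gamma$ of $G'$ equals $F_{c,j}+O(k^{-1/2})$. This follows from a union bound over $18k\cdot8^k$ averages, each of $k^2$ independent sub-Gaussian variables.

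**(H4)** $\sum_j(1+6\zeta_j)\mathbf 1\{|\xi_j|\le1+11\zeta_j\}=O(N/\alpha)$. Indeed, given $\langle g_j,x^*\rangle$, the variable $\xi_j$ is Gaussian with variance $M^2-36$. Each term thus has mean $O(1/M)$, and Markov's inequality applies.

Fix $G$ satisfying (H1)–(H4). Let $a\in\mathbb R^4$ satisfy $|\|a\|-M|\le1$. By (H1), for every $\beta>0$,

$$\#\{j:|\langle g_j,a\rangle|\le\beta\}\le(\beta+\theta)N.\tag{5}$$

If also $x\in\mathbb R^3$ is a unit vector with $|\langle a,x\rangle|\le40\Lambda$, then

$$\#\{j:\langle g_j,a\rangle\langle g_j,x\rangle<0\}=\frac k2-\frac N\pi\big(\langle a,x\rangle\pm0.01\big).\tag{6}$$

Here we used (H1), the expansion $\arccos\rho=\pi/2-\rho+O(|\rho|^3)$, and the fact that $M$ is large in terms of $\Lambda$. The same estimate holds with $\le0$ in place of $<0$.

We will also use an elementary fact about running averages.

**Lemma 3.** *Let $(f_s)$ be bounded and suppose that*

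$$X_{t+1}=\frac1t\sum_{s\le t}f_s+o(1).\tag{7}$$

*If $X_s<\beta$ implies $f_s\ge\beta$ for all large $s$, then $\liminf X_t\ge\beta$.*

*Proof.* This is clear if $f_s<\beta$ only finitely often. Otherwise, for large $t$, let $s\le t$ be the last such time. Then $X_s\ge\beta$, so $\sum_{i<s}(f_i-\beta)\ge-o(s)$. The term $f_s-\beta$ is bounded, and the later terms up to $t$ are nonnegative. ∎

### A.3 The weights stay bounded

Write $w_c=u_c+\tau_cx^*+v_c$, where the three parts collect the updates from anchors, target and background. Shrinkage and projection act on all three alike. Since only $Y$ and $A$ label the target,

$$\sum_c\tau_c=0,\qquad\tau_Z\le0,\qquad\tau_B\le0.$$

At time $t+1$ each past update has a coefficient in $[0,1/(\lambda t)]$. Since $\sum_im_i\|z_i\|<38$, the law of large numbers gives, eventually,

$$\|u_c\|\le38\Lambda,\qquad\|v_c\|\le k\|v_c\|_\infty\le2K\sqrt N/k\le1/4.\tag{8}$$

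Hence $|\langle u_c,x^*\rangle|\le120$. A late target update with label $y$ and competitor $r$ therefore leaves $\tau_y-\tau_r\le242$.

Let $V=\max\{\tau_Y,\tau_A,\frac23(\tau_Y+\tau_A)\}\ge0$. Suppose that adding such an update increases $V$, and consider the values afterwards.

- If $r\in\{Z,B\}$, then $\tau_y\le242$. Either $V=\tau_y$, or $V=\frac23(\tau_Y+\tau_A)\le\frac23(242+V)$.
- Otherwise $\tau_Y+\tau_A$ is unchanged. So $V=\tau_y$ and $V\ge\frac23(2V-242)$.

In both cases $V\le484$. Thus $V_{t+1}\le\max\{(1-1/t)V_t,484\}$, and eventually $V\le484$. It follows that $|\tau_c|\le726$ and $\|w_c\|\le40\Lambda$.

From then on $\|W\|_F<M$, so the projection is inactive. Moreover, every anchor and background example triggers an update.

Let $X$ be a fixed linear function of $(u,\tau,v)$. Define its *drift* $f_t$ as the conditional mean, given the past, of the contribution of $U_t/\lambda$ to $X$. By the strong law for bounded martingale differences, $X$ satisfies (7). The drift estimates below hold for each tie-breaking order, and hence for random orders.

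### A.4 The anchors converge

Bit $j$ of the code of class $c$ is

$$b_{c,j}=\operatorname{sign}\big(\langle g_j,a_c\rangle+\nu_{c,j}\big),\qquad\nu_c=G'v_c,$$

where $a_c\in\mathbb R^4$ consists of the corresponding four coordinates of $\hat w_c$. By (H2) and (8), $\|\nu_c\|\le4K\sqrt N$. Take $\beta=K^{2/3}$ in (5). The number of bits changed by $\nu_c$ is then at most

$$(\beta+\theta)N+16K^2N/\beta^2=O(K^{2/3}N).\tag{9}$$

By (6), (9) and the bound on $\tau$, the class $r_i$ returned on anchor $i$ satisfies

$$\langle u_{r_i^\circ}-u_{r_i},z_i\rangle\le O(K^{2/3})\|z_i\|\le\Lambda\|z_i\|.$$

The drift of $u$ is $f=\Lambda\sum_im_i(e_{y_i}-e_{r_i})z_i^\top$. By (4),

$$\langle f-\Lambda u^\circ,u-\Lambda u^\circ\rangle=\Lambda\sum_im_i\Big[\langle u_{r_i^\circ}-u_{r_i},z_i\rangle-\Lambda\langle u^\circ_{r_i^\circ}-u^\circ_{r_i},z_i\rangle\Big]\le0.$$

We conclude as in Blackwell's approachability argument [18]. Put $S_t=(t-1)(u_t-\Lambda u^\circ)$. Then $\|S_{t+1}\|^2-\|S_t\|^2$ is at most a bounded term plus a martingale difference whose size grows at most linearly in $t$. Hence $\|S_t\|^2=o(t^2)$, which means $u\to\Lambda u^\circ$.

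Eventually, therefore, $\|a_A-a_B\|=O(1)$. By (H1) and (9), the twins' codes differ in

$$\kappa=O(K^{2/3}N)\le\Lambda N\tag{10}$$

bits. Next apply (6) and (9) with $x=(1,0,0)$, on which $Y$ scores $8\Lambda+O(1)$ and the twins score $O(1)$. By the triangle inequality, the code of $Y$ differs from that of each twin in at least $2\Lambda N$ bits.

### A.5 The effect of the background

The background has label $Z$, so the oracle chooses among $Y,A,B$. By (H3), the drift of $\nu_{c,j}$ is

$$-K\sqrt N\,F_{c,j}+O(K/\sqrt M)\qquad\text{for }c\in\{Y,A,B\}.$$

Since $F_{Y,j}+F_{A,j}+F_{B,j}=0$, the drift of $\nu_{Z,j}$ is $O(K/\sqrt M)$.

For a uniformly random query code $q$, let $P_{c,j}$ be the probability that flipping $q_j$ changes whether $c$ is selected. Moving $q_j$ towards $b_{c,j}$ cannot make $c$ lose. Hence

$$F_{c,j}=b_{c,j}P_{c,j}/\sqrt{2\pi}.$$

A flip can exchange $Y$ with a twin only if their distances to $q$ differ by at most $2$. That difference is a sum of at least $2\Lambda N$ independent signs, so this has probability $O((\Lambda N)^{-1/2})$. A flip of a bit on which the twins agree cannot exchange them. For $\Lambda$ large we obtain:

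**(D1)** The drifts of $\nu_{Y,j}$, $\nu_{Z,j}$ and $\nu_{A,j}+\nu_{B,j}$ are at most $\theta$ in absolute value. So is the drift of $\nu_{A,j}$ whenever $b_{A,j}=b_{B,j}$.

Now let $j$ belong to the set $J$ of the $\kappa$ bits on which the twins disagree. Consider the following event. If $\kappa$ is even, one other fixed bit $i\in J$ favors the twin that loses ties. The rest of $J\setminus\{j\}$ splits evenly between the twins. This event has probability $\Omega(\kappa^{-1/2})$, and on it $q_j$ decides between $A$ and $B$.

The event is invariant under negating all bits except $j$ and, if present, $i$. Let $\Xi$ be the distance to $Y$ minus the distance to $A$, counted on the negated bits. Conditionally on the event, $\Xi$ is symmetric, and it contains at least $\Lambda N$ independent signs from outside $J$. So $\Xi>2$ with conditional probability at least $1/4$. In that case $A$ beats $Y$ for both values of $q_j$. Thus $P_{A,j}=\Omega(\kappa^{-1/2})$, and (10) gives:

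**(D2)** Whenever $b_{A,j}\ne b_{B,j}$, the drift of $\nu_{A,j}$ has sign $-b_{A,j}$ and absolute value at least $\Phi$, where $\Phi=\Omega(K^{2/3})$.

By (D1) and (7), eventually

$$|\nu_{Y,j}|,\ |\nu_{Z,j}|,\ |\nu_{A,j}+\nu_{B,j}|\le2\theta\qquad\text{for all }j.\tag{11}$$

Write $s_c=\langle w_c,x^*\rangle$. By (5), (6) and (11),

$$D(w_c,x^*)=\frac k2-\frac N\pi(s_c\pm0.02)\qquad\text{for }c\in\{Y,Z\}.\tag{12}$$

### A.6 The scores on the target

We have $s_c=\sigma_c+\tau_c+o(1)$. So $s_c$ satisfies (7), with $f_t\ge\sigma_c$ whenever no target update can lower $\tau_c$. We apply Lemma 3 to the classes in turn.

1. We know that $s_Y+s_A\ge6-o(1)$. An update lowers $\tau_Y$ only if $s_A<s_Y+1$, which forces $s_Y\ge2.5-o(1)$. Hence $\liminf s_Y\ge2.5$.
2. We know that $s_Z\le o(1)$ and $s_B\le-6+o(1)$. So label $Y$ eventually triggers no target update against $Z$ or $B$. By (12), $Y$ is nearer to the target than $Z$, so label $A$ does not return $Z$. Hence $\tau_Z\to0$ and $s_Z\to0$.
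3. An update lowers $\tau_A$ only if $s_A>s_Y-1$. Hence $\liminf s_A\ge-6$.
4. An update now lowers $\tau_B$ only if $s_B>s_A-1$. Hence $\liminf s_B\ge-7$.

The four scores sum to zero, so $\limsup(s_Y+s_A)\le7$. Therefore $\limsup s_A\le4.5$ and $\limsup s_Y\le13$. Eventually

$$\tau_A\le11,\qquad s_A-s_Y\ge-20.\tag{13}$$

### A.7 The oracle overlooks class $A$

For a twin $c$ we have $\|w_c\|^2=4\Lambda^2+O(1)$. Hence $a_c=a^\circ+\tau_cx^*+o(1)$, apart from an error $O(1/M)$ in the fourth coordinate. Discard the bits for which this error could change $\langle g_j,a_c\rangle$ by more than $\theta$. They satisfy $|g_{j,4}|\ge\Omega(\theta M)$, so by (H1) there are at most $3\theta N$ of them.

For the other bits, put

$$h_{c,j}=q_j^*\big(\langle g_j,a_c\rangle+\nu_{c,j}\big),\qquad\mu_j=q_j^*\nu_{A,j},\qquad\beta_j=\xi_j+11\zeta_j+2\theta.$$

By (11), (13) and $\tau_B\le0$, eventually

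$$h_{A,j}\le\beta_j+\mu_j,\qquad h_{B,j}\le\xi_j+4\theta-\mu_j.\tag{14}$$

Say that $c$ *matches* on bit $j$ if $b_{c,j}=q_j^*$. This requires $h_{c,j}\ge0$.

Let $I$ be the set of undiscarded bits with $\xi_j+5.5\zeta_j<-6\theta$. The vector $a^\circ+5.5x^*$ has inner product $-1/2$ with $x^*$. Applying (5) and (6) to it gives

$$|I|\ge\frac k2+\frac{0.49N}\pi-10\theta N\ge\frac k2+0.15N.\tag{15}$$

Fix $j\in I$. The right-hand sides in (14) have a negative sum, so at most one twin matches. By (D1) and (D2), the drift of $\mu_j$ is at most $-\Phi$ when $A$ matches, and at least $-\theta$ otherwise. Since $\mu_j<-\beta_j$ prevents $A$ from matching, Lemma 3 gives

$$\liminf\mu_j\ge-\max\{\beta_j,\theta\}.\tag{16}$$

Substituting into (14),

$$\limsup h_{B,j}\le\max\{2\xi_j+11\zeta_j+6\theta,\ \xi_j+5\theta\}<0.$$

So $B$ eventually never matches on $I$. From then on the twins agree on bit $j$ whenever $A$ does not match, and the drift of $\mu_j$ at those times is at most $\theta$.

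Let $\varrho_j$ be the upper density of the times at which $A$ matches on bit $j$. From (7), (16) and $\beta_j<5.5\zeta_j$,

$$\Phi\varrho_j\le\theta+\max\{\beta_j,\theta\}\le1+6\zeta_j.$$

Also $\limsup\mu_j\le\theta$. By (14), $\varrho_j=0$ unless $\beta_j\ge-\theta$, and in that case $|\xi_j|\le1+11\zeta_j$. Therefore (H4) gives

$$\sum_{j\in I}\varrho_j=O\Big(\frac N{\alpha\Phi}\Big).$$

Call a time *bad* if $A$ matches on more than $0.01N$ bits of $I$, and *good* otherwise. The bad times have upper density $\varrho=O(1/(\alpha\Phi))$.

At a late good time, both twins are at distance at least $k/2+0.14N$ from the code of $x^*$, by (15). By (12), the distance of $Z$ is $k/2\pm0.01N$, and that of $Y$ is at most $k/2-0.7N$. The oracle thus ranks $Y$ first, $Z$ second and the twins last.

### A.8 The minority label wins

At a late good time, the example $(x^*,Y)$ returns $Z$ and causes no update. The example $(x^*,A)$ returns $Y$, and it raises $\tau_A$ if $s_A<s_Y+1$.

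The drift of $\tau_A$ is therefore $p_A/\lambda$ at good times with $s_A<s_Y+1$, and zero at the other good times. At bad times it is at least $-1/\lambda$. Since $\tau_A\le11$, relation (7) shows that the times with $s_A<s_Y+1$ have upper density at most

$$\varrho+\frac{11\lambda+\varrho}{p_A}\le\frac1{50}.$$

The last inequality holds once $K$ and $K_\alpha$ are large, because $p_A\ge\alpha/2$, $\varrho=O(\alpha^{-1}K^{-2/3})$ and $\lambda\le K_\alpha^{-2}$. Together with (13), this yields

$$\liminf_{T\to\infty}\ \frac1T\sum_{t\le T}(s_A-s_Y)\ge\frac{49}{50}-\frac{20}{50}>0.$$

For all large $T$, the classifier $\bar W_T$ therefore scores $A$ above $Y$ on $x^*$. The example $(x^*,Y)$ has probability $1-\alpha$, so $R(\bar W_T)\ge1-\alpha$. ∎
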